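# On Optimal Interpolation in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with $\gamma n$ parameters, even the best interpolator of $n$ noisy observations has expected excess risk asymptotically at least $\sigma^2/(\gamma-1)$. In this paper, we ask how well the best interpolator generalizes when the model is a two-layer ReLU network with both layers trainable. We consider $N$ neurons and Gaussian inputs in $\mathbb R^d$ with arbitrary covariance, as $d\to\infty$, $n/d\to\infty$ and $Nd/n\to\gamma$. For $3/2<\gamma<3$, we prove that the smallest excess risk of an interpolating network is
$$\sigma^2\,(d/n)^{\frac{\gamma}{3-\gamma}+o(1)} .$$
We also identify three sharp thresholds. The excess risk tends to zero as soon as $\gamma>1$, which is where interpolation becomes possible. For a linear target, an interpolator that uses only the training data matches least squares to first order when $\gamma>3/2$, and no interpolator attains that rate when $\gamma<3/2$. The cost of interpolation is exactly zero when $\gamma>3$ and positive when $\gamma<3$. The lower bounds place no restriction on the size of the weights.

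## 1 Introduction

A predictor can fit noisy training data exactly and still generalize. This is now well understood for the minimum-norm interpolator in linear regression (Bartlett et al., 2020), and it can be arranged with singular kernels (Belkin et al., 2019) or with modified activations in very wide networks (Haas et al., 2023). A separate question is how much accuracy *must* be lost when a model of a given size interpolates.

For linear models this question has a detailed answer. Muthukumar et al. (2020) introduced the best possible interpolator, which knows the signal and the noise, and showed that it is accurate only under heavy overparametrization. Holzmüller (2021) proved the lower bound $\sigma^2n/(p+1-n)$ for every nondegenerate feature map of dimension $p\ge n$, including random features and finite-width tangent features. Ghosh and Belkin (2023) gave related bounds for near-interpolators. Oravkin and Rebeschini (2021) computed the optimal interpolator among those that are linear in the response and use neither the signal nor the noise. They extended their formula to networks with a frozen first layer, and asked how optimal interpolators should be designed for neural networks. Yuval and Rosset (2023) studied related linear interpolators based on unlabeled data.

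For trainable networks of small width, attention has gone mostly to the existence of interpolators. Building on Baum (1988), Bubeck et al. (2020) showed that $4\lceil n/d\rceil$ ReLU neurons fit any labels on points in general position. Their network is a sum of bumps supported near hyperplanes through the data. Madden and Thrampoulidis (2023) showed that about $2n/d$ neurons suffice for smooth activations. Neither paper studies the risk. Montanari and Zhong (2022) do compute the risk, but for the linearized network, to which the linear lower bound applies.

In this paper, we study the risk of the optimal interpolator among all two-layer ReLU networks of a given width. Does the linear lower bound survive when the first layer is trained? We show that it does not. With $\gamma n$ parameters, for any fixed $\gamma>1$, the optimal excess risk vanishes polynomially in $n/d$. We determine the exponent for $3/2<\gamma<3$, and our lower bound holds for all $\gamma<3$.

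Is this only an advantage of knowing the signal? For the linear target of Oravkin and Rebeschini (2021), we give an interpolator that is a function of the training data alone. It is consistent for $\gamma>1$ and has the minimax risk to first order for $\gamma>3/2$. Neither threshold can be lowered, even with knowledge of the signal and the noise.

## 2 Problem setup

Let $\mathcal F_N$ be the set of networks of width at most $N$,
$$f(x)=\sum_{j=1}^N a_j\,(\theta_j\cdot x)_+,\qquad a_j\in\mathbb R,\quad\theta_j\in\mathbb R^d .$$
By homogeneity we may take $a_j=\pm1$, so the model has $Nd$ real parameters. We observe $y_i=f^\star(x_i)+\xi_i$ for $i\le n$, where $x_i\sim\mathcal N(0,\Sigma)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. The covariance $\Sigma$ is any positive definite matrix. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$. Throughout the paper, $\lambda=n/d$.

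**Assumption 1.** We have $d\to\infty$ and $\lambda\to\infty$, at any relative speed, and $Nd/n\to\gamma\in(0,\infty)$.

**Assumption 2.** The target $f^\star$ is a deterministic network of width $o(\lambda)$.

A linear target has width two, so it satisfies Assumption 2. We write $\|f\|_{\Sigma'}^2=\mathbb E_{x\sim\mathcal N(0,\Sigma')}f(x)^2$ and $\|f\|=\|f\|_\Sigma$. The population risk $r(f)$ under the squared loss satisfies
$$r(f)-r(f^\star)=\|f-f^\star\|^2 .$$
The Euclidean norm is $|\cdot|$. "With high probability" means with probability tending to one.

## 3 Interpolators

Let $\mathcal G=\{f\in\mathcal F_N: f(x_i)=y_i\text{ for all }i\}$. Our first definition transfers the benchmark of Muthukumar et al. (2020) to networks.

**Definition 1.** The *best possible excess risk of interpolation* is
$$\mathcal E_b=\inf_{f\in\mathcal G}\;r(f)-r(f^\star),$$
with $\mathcal E_b=\infty$ if $\mathcal G$ is empty.

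A network approaching this infimum may depend on $f^\star$ and $\Sigma$. To remove this dependence, we borrow the structure of the optimal interpolator of Oravkin and Rebeschini (2021): start from a good estimator and add the cheapest correction that fits its residuals. Let $\widehat\Sigma=X^TX/n$ and
$$\|h\|_X=\sup\{\|h\|_{\Sigma'}:\ \widehat\Sigma/2\preceq\Sigma'\preceq2\widehat\Sigma\}.$$

**Definition 2.** Let $f_{LS}$ be the linear least squares fit and let $z\in\mathbb R^n$ be its residual vector. The *empirical interpolator* is $f_e=f_{LS}+h_e$, where $h_e$ is a measurable choice of a minimizer, up to an additive error $e^{-n}|z|^2$, of $\|h\|_X^2$ over
$$\{h\in\mathcal F_{N-2}:\ h(x_i)=z_i\text{ for all }i\}.$$
We set $h_e=0$ if this set is empty.

## 4 Main results

For $1<\gamma<3$, let $k_\gamma$ be the smallest even integer strictly larger than $1/(\gamma-1)$. Thus $k_\gamma=2$ when $\gamma>3/2$. Our main result is the following.

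**Proposition 1.** Fix $\varepsilon>0$. Under Assumptions 1 and 2, the following hold with high probability.

1. If $\gamma<1$, then $\mathcal E_b=\infty$.
2. If $1<\gamma<3$, then
$$\sigma^2\Big(\frac dn\Big)^{\frac{\gamma}{3-\gamma}+\varepsilon}\ \le\ \mathcal E_b\ \le\ \sigma^2\Big(\frac dn\Big)^{\frac{\gamma}{k_\gamma+1-\gamma}-\varepsilon}.$$
In particular, the two exponents agree up to $2\varepsilon$ for $3/2<\gamma<3$.
3. If $\gamma>3$, then $\mathcal E_b=0$.

Secondly, a correction of the same size can be found from the training data.

**Proposition 2.** Let Assumption 1 hold, let $f^\star$ be linear and fix $\varepsilon>0$. If $1<\gamma<3$, then with high probability $f_e\in\mathcal G$ and
$$\|f_e-f_{LS}\|^2\le\sigma^2\Big(\frac dn\Big)^{\frac{\gamma}{k_\gamma+1-\gamma}-\varepsilon}.$$
If $\gamma\ge3$, this holds with any fixed exponent. Hence $f_e$ is consistent for every $\gamma>1$, and for every $\gamma>3/2$,
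$$r(f_e)-r(f^\star)=(1+o_{\mathbb P}(1))\,\sigma^2d/n .$$
If $\gamma<3/2$, then $\mathcal E_b/(\sigma^2d/n)\to\infty$ in probability.

A heuristic count explains the exponent. Three neurons form a bump supported in a slab of some width $\eta$. If $N/3$ such bumps absorb the noise, each slab must hold $\rho d$ points, where $\rho=3/\gamma$. There are about $\eta^{-d}$ distinct slabs, and each holds that many points with probability about $(\lambda\eta)^{\rho d}$. The thinnest usable slabs therefore have total measure
$$\lambda\eta\approx\lambda^{-1/(\rho-1)}=\lambda^{-\gamma/(3-\gamma)} .$$

For the upper bound, we must show that almost the whole sample can be divided among such rare slabs, and that the labels can be fitted inside them. Let $\|h\|_*=\sup\{\|h\|_{\Sigma'}:\Sigma/4\preceq\Sigma'\preceq4\Sigma\}$.

**Proposition 3.** Fix an even $k\ge2$, $\rho\in(1,k)$ and $\varepsilon>0$. Let $\varsigma\in\{\pm1\}^n$ be deterministic and let $d,\lambda\to\infty$. With high probability, for every $z\in\mathbb R^n$ with $0\le\varsigma_iz_i\le1$, there is a network $h$ of width at most $(k+1)\lambda/\rho$ such that
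$$\|h\|_*^2\le\lambda^{-1/(\rho-1)+\varepsilon}$$
and $h(x_i)=z_i$ for all but $\varepsilon n$ indices.

The proof uses planting, as in the study of random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008). We hide thin Gaussian layers in the sample, similar to the "pancakes" of Diakonikolas et al. (2017). We then transfer the conclusion to the true sample by the transportation method of Marton (1986).

For the lower bound, we must exclude every other use of the neurons, including cancellations between arbitrarily large weights.

**Proposition 4.** Let Assumption 1 hold with $\gamma<3$, and fix $a>\gamma/(3-\gamma)$. There is $c>0$ such that, with high probability, every $f\in\mathcal F_N$ with $\|f\|^2\le\lambda^{-a}$ satisfies $|f(x_i)|\le\lambda^{-c}$ for at least $cn$ indices.

The proof expands an arbitrary network into functions supported on wedges, in the spirit of ridgelet expansions (Candès, 1999). To make the expansion stable independently of $d$, we organize it by a random projection of the weights to a constant dimension $q$. As in Matoušek (1990), this contracts distances by a factor of at most $O(N^{2/q})$.

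## 5 Comparison of interpolators

Consider a linear space of functions of dimension $p=Nd$, chosen independently of the data, whose feature matrix has full rank almost surely. If $Z$ is the whitened feature matrix, the best possible interpolator in that space has expected excess risk at least $\sigma^2\,\mathbb E\operatorname{Tr}(ZZ^T)^{-1}$. This is at least $\sigma^2n/(p+1-n)$ (Holzmüller, 2021, Theorem 1), which tends to $\sigma^2/(\gamma-1)$. The bound covers the optimal random features interpolator of Oravkin and Rebeschini (2021) with $p$ features. It diverges as $\gamma\downarrow1$, and vanishes only as $\gamma\to\infty$.

For networks with a linear target, Propositions 1 and 2 give the following picture.

| Parameters per sample | Best possible excess risk | Empirical interpolator |
|---|---|---|
| $\gamma<1$ | no interpolator exists | cannot interpolate |
| $1<\gamma<3/2$ | vanishes polynomially, more slowly than $d/n$ | consistent |
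| $3/2<\gamma<3$ | $\sigma^2(d/n)^{\gamma/(3-\gamma)+o(1)}$ | $(1+o(1))\sigma^2d/n$ |
| $\gamma>3$ | $0$ | $(1+o(1))\sigma^2d/n$ |

The value $\sigma^2d/n$ is, to first order, the minimax excess risk in this linear model without any interpolation constraint (Mourtada, 2022).

## 6 Conclusion

We determined how many parameters a two-layer ReLU network needs in order to interpolate noise consistently, at the parametric rate, and at no cost. The answers are $n$, $3n/2$ and $3n$ to first order. Between the last two thresholds we found the exact exponent of the optimal risk.

Our bounds do not identify the exponent for $1<\gamma\le3/2$. The analysis is restricted to Gaussian inputs and networks without biases. The results are also statistical rather than algorithmic. For $\gamma>3$ the construction needs only linear algebra, but for $\gamma<3$ we do not know whether an efficient algorithm can attain these risks.

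## References

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

E. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.

M. Belkin, A. Rakhlin and A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.

S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

E. Candès. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 1999.

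I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

N. Ghosh and M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. *SIAM Journal on Mathematics of Data Science*, 2023.

M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.

L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Commentationes Mathematicae Universitatis Carolinae*, 1990.

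A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics*, 2022.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.

V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 2020.

E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. arXiv:2110.11258, 2021.

A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 2018.

O. Yuval and S. Rosset. Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv:2302.09526, 2023.

## A Supplementary Material

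The class $\mathcal F_N$ is invariant under invertible linear maps of the input, and all our norms transform accordingly. We therefore take $\Sigma=I_d$. Constants $c,C$ may depend on the fixed parameters, but not on $n,d,N$. Inequalities are asserted for $d$ and $\lambda$ large enough. We use standard forms of symmetrization, contraction, McDiarmid's inequality and Gaussian concentration (Boucheron et al., 2013), with outer expectations where needed.

### A.1 Proof of Propositions 1 and 2

We deduce both statements from Propositions 3 and 4. The following variant of the constructions of Baum (1988) and Bubeck et al. (2020) repairs the labels that Proposition 3 misses.

**Claim 1.** Almost surely, for every $z\in\mathbb R^n$ with at most $t$ nonzero entries, there are networks $h$ of width at most $3t/(d-1)+6$ with $h(x_i)=z_i$ for all $i$ and $\|h\|_*$ arbitrarily small.

*Proof.* Almost surely, any $d$ of the inputs are linearly independent. Split the nonzero entries into at most $t/(d-1)+2$ groups, each of constant sign and of size at most $d-1$. For a group, choose $w$ orthogonal to its inputs and to no other input. Choose $v$ with $v\cdot x_i=z_i$ on the group. For large $T$, the network
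$$((Tw+v)\cdot x)_++((Tw-v)\cdot x)_+-2(Tw\cdot x)_+=(|v\cdot x|-T|w\cdot x|)_+$$
equals $|z_i|$ on the group and vanishes at all other inputs. Its norm $\|\cdot\|_*$ tends to zero as $T\to\infty$. Sum these networks with the signs of the groups. $\square$

*Proof of Propositions 1 and 2.* Given $X$ and the activation pattern, the vector $(f(x_i))_{i\le n}$ is linear in $(a_j\theta_j)_{j\le N}$. The attainable label vectors thus lie in finitely many subspaces of dimension at most $Nd$. Since $y$ has a density given $X$, part 1 follows. Part 3 follows from Claim 1 with $z=\xi$.

If $f\in\mathcal G$, then $(f-f^\star)/\sigma$ has width $(\gamma+o(1))\lambda$ and takes the values $\xi_i/\sigma$. Only $o_{\mathbb P}(n)$ of these values are at most $\lambda^{-c}$ in magnitude. Proposition 4 therefore gives the lower bound in part 2.

For the upper bounds, let $z$ be either $\xi$ or the least squares residual, and let $\varsigma_i=\operatorname{sgn}\xi_i$. In both cases $|z-\xi|^2=o_{\mathbb P}(\sigma^2n)$. For each $\delta>0$ there is therefore a constant $B$ such that, with high probability, at most $\delta n$ entries violate $0\le\varsigma_iz_i\le B\sigma$. Set those entries to zero.

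Take $k=k_\gamma$. Then $1<(k+1)/\gamma<k$, so we may choose $\rho\in((k+1)/\gamma,k)$. Apply Proposition 3 conditionally on $\xi$, with tolerance $\delta$, and repair the remaining $2\delta n$ entries by Claim 1. This gives a network $h$ with $h(x_i)=z_i$ for all $i$,
$$\|h\|_*^2\le 2B^2\sigma^2\lambda^{-1/(\rho-1)+\delta},\qquad \text{width}(h)\le\Big(\frac{k+1}{\rho}+7\delta\Big)\lambda .$$
For small $\delta$, the constant in the width is less than $\gamma$, which leaves room to add $f^\star$ or $f_{LS}$. Taking $\rho$ close to $(k+1)/\gamma$ and then $\delta$ small proves part 2.

With high probability $I_d/2\preceq\widehat\Sigma\preceq2I_d$, and then $\|\cdot\|\le\|\cdot\|_X\le\|\cdot\|_*$. The same construction therefore bounds $\|h_e\|$. For $\gamma\ge3$, use it with a smaller ratio close to $3$. The remaining assertions follow from $\|f_{LS}-f^\star\|^2=(1+o_{\mathbb P}(1))\sigma^2d/n$, the triangle inequality, and the fact that $\gamma/(3-\gamma)$ crosses $1$ at $\gamma=3/2$. $\square$

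### A.2 Proof of Proposition 3

We prove the statement with $4\varepsilon n$ exceptional indices, which suffices. Let $a=1/(\rho-1)$, fix $0<\beta<\min(a,\varepsilon)/5$, and set
$$\tau=\lambda^{-1-a+\beta},\qquad A=\lambda^\beta,\qquad\eta=A\tau,\qquad s=\lceil\rho d/k\rceil,\qquad m=ks .$$
Let $\mathcal H$ be the set of networks of width at most $(k+1)\lambda/\rho$ with $a_j=\pm1$, $|\theta_j|\le3/\tau$ and $\|h\|_*^2\le\lambda^{-a+5\beta}$. Define
$$F(X)=\max_{z:\ 0\le\varsigma_iz_i\le1}\ \min_{h\in\mathcal H}\ \#\{i:h(x_i)\ne z_i\}.$$
The parameter set of $\mathcal H$ is compact, so $F$ is lower semicontinuous. Changing one input changes $F$ by at most one. By McDiarmid's inequality, it is enough to prove that $\mathbb EF\le3\varepsilon n$.

**Step 1: the planted sample.** A *frame* is a uniformly random orthonormal pair $(w,u)$. For real $t$, put
$$w(t)=\cos(t\eta)\,w-\sin(t\eta)\,u,\qquad u(t)=\sin(t\eta)\,w+\cos(t\eta)\,u .$$
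A *block* consists of $k$ groups of $s$ points. Given the frame, the points are independent, and those in group $j\in\{1,\dots,k\}$ have law
$$\mathcal N\big(0,\ I_d-(1-\tau^2)w(j)w(j)^T\big).$$

Start from a standard Gaussian sample and treat the two sign classes of $\varsigma$ separately. While a class has $M\ge\varepsilon n$ unused indices, choose a uniformly random ordered $m$-tuple of them and replace their inputs by a fresh block. This creates $L\le\lambda/\rho$ blocks and leaves at most $2\varepsilon n$ indices unused. Write $\mathbb E_{\rm pl}$ for the resulting expectation.

**Claim 2.** $|\mathbb EF-\mathbb E_{\rm pl}F|\le Cn/\sqrt d$.

*Proof.* Consider one replacement. Let $P$ and $Q$ be the laws of the $M$ inputs before and after it. If $g_w$ is the density of $\mathcal N(0,I_d-(1-\tau^2)ww^T)$ with respect to $\mathcal N(0,I_d)$, a Gaussian integral gives (see also Perry et al., 2018)
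$$\kappa(w,w'):=\mathbb E\,g_wg_{w'}=\big(1-(1-\tau^2)^2(w\cdot w')^2\big)^{-1/2}.$$
In particular $1\le\kappa\le\min\{(1-(w\cdot w')^2)^{-1/2},\tau^{-1}\}$.

Let $K_j=\mathbb E\kappa(w,w')^j$ for independent uniform unit vectors. The density of $w\cdot w'$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$, so $K_{d/2}\le C$ and $K_{d-2}\le\pi\sqrt d$. Using convexity in $j$ and $\kappa\le1/\tau$, we obtain
$$K_j\le1+Cj/d\quad(j\le d/2),\qquad K_j\le\pi\sqrt d\;\tau^{-(j-d+2)_+}\quad(j\ge0).$$

Let $J$ be the size of the intersection of two independent uniform $m$-subsets of the $M$ indices. Expanding the squared likelihood ratio and applying Hölder's inequality to the $J$ common indices gives $1+\chi^2(Q\|P)\le\mathbb EK_J$. Moreover,
$$\mathbb EJ=m^2/M\le Cd/\lambda,\qquad\mathbb P(J\ge j)\le2^m(m/M)^j\le C^d\lambda^{-j}\quad(j\le m).$$
Hence
$$\chi^2(Q\|P)\le\frac C\lambda+C^d\sum_{d/2<j\le m}\lambda^{-j+(1+a-\beta)(j-d+2)_+}.$$
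The exponent is convex in $j$. It equals $-d/2$ at $j=d/2$. Since $(1+a)(\rho-1)=\rho$, it equals $-\beta(\rho-1)d+O(1)$ at $j=m$. It follows that $\mathrm{KL}(Q\|P)\le\chi^2(Q\|P)\le C/\lambda$.

A function of $M$ independent variables with differences bounded by one satisfies $\log\mathbb E_Pe^{t(F-\mathbb E_PF)}\le Mt^2/8$. The variational formula for relative entropy then gives
$$|\mathbb E_QF-\mathbb E_PF|\le\sqrt{M\,\mathrm{KL}(Q\|P)/2}\le C\sqrt d .$$
Apply this conditionally on the other inputs and sum over the $L\le n/d$ replacements. $\square$

It remains to prove that $\mathbb E_{\rm pl}F\le2\varepsilon n+o(n)$.

**Step 2: the network of a block.** Multiplying by the sign of the class, we may assume that the labels of the block lie in $[0,1]$. For vectors $v_j\perp w(j)$, let $\ell_0=\ell_{k+1}=0$ and
$$\ell_j=(-1)^{j-1}w(j)/\tau+v_j\qquad(1\le j\le k).$$
Define
$$\theta_p=(-1)^{p-1}(\ell_p-\ell_{p-1}),\qquad h(x)=\sum_{p=1}^{k+1}(-1)^{p-1}(\theta_p\cdot x)_+ .$$
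Since $\sum_p(-1)^{p-1}\theta_p=0$, the function $h$ is even. It vanishes wherever all the $\theta_p\cdot x$ have the same sign.

For a point $x_i$ of group $j$, the variables $Z_i=w(j)\cdot x_i/\tau$ and $U_i=u(j)\cdot x_i$ are independent standard Gaussians. Put $\tilde x_i=\operatorname{sgn}(U_i)x_i$. By telescoping, $h(x_i)=\ell_j\cdot\tilde x_i$ provided that
$$\theta_p\cdot\tilde x_i\ge0\ \text{ for }p\le j,\qquad\theta_p\cdot\tilde x_i\le0\ \text{ for }p>j.\tag{1}$$

Let $v_j$ be the shortest vector in $w(j)^\perp$ for which $\ell_j\cdot\tilde x_i=z_i$ throughout group $j$. This linear system has an $s\times(d-1)$ standard Gaussian matrix, and right-hand sides bounded by $1+|Z_i|$. Since $s/d\to\rho/k<1$, with probability $1-o(1)$ all $k$ matrices have smallest singular value at least $c\sqrt d$, and $\sum_iZ_i^2\le2m$. On this event, $|v_j|\le C_0$ for all $j$ and all admissible labels. We discard the blocks for which the event fails, which loses $o(n)$ points in expectation. The final network is the signed sum of the remaining block networks.

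**Step 3: the activation pattern.** Two cases of (1) hold automatically. For $j=p=1$ we have $\theta_1\cdot\tilde x_i=z_i\ge0$. For $j=k$ and $p=k+1$ we have $\theta_{k+1}\cdot\tilde x_i=-z_i\le0$, because $k$ is even. We omit these cases below.

Fix a block and let $\theta_p^0$ be $\theta_p$ with all the $v_j$ set to zero. Then $\theta_p^0=c_pw(t_p)/\tau$ with $c_p\in[1,2]$, where $t_1=1$, $t_{k+1}=k$, and $t_p=p-1/2$ otherwise. For a point of group $j$,
$$\theta_p^0\cdot x_i=c_p\Big(\cos((t_p-j)\eta)\,Z_i-\frac{\sin((t_p-j)\eta)}{\tau}\,U_i\Big),\qquad|t_p-j|\ge\tfrac12 .$$
This variable has density at most $C/A$. It has the sign required by (1) except with probability $C/A$.

A point outside the block is independent of the frame and has a rotation invariant law. Its one-dimensional marginals have density at most $\mathbb E(1-(w\cdot w')^2)^{-1/2}\le C$. Thus $\theta_p^0\cdot x_i$ has density at most $C\tau$, and these $k+1$ variables have a common sign except with probability $C\eta$. The vectors $\theta^0_p$ therefore produce an expected number of unwanted signs at most $C(d/A+n\eta)=o(d)$.

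We now bound, uniformly in the labels, the number of signs that change when $\theta_p^0$ is replaced by $\theta_p$. Let $\omega_i=\min\{1,|\theta_p^0\cdot x_i|^{-1}\}$. A change at $i$ implies
$$\omega_i\big(1+|(\theta_p-\theta_p^0)\cdot x_i|\big)\ge1,\qquad\text{where }|\theta_p-\theta_p^0|\le2C_0 .$$
The density bounds give $\sum_i\mathbb E\omega_i\le C(d/A+n\tau)\log\lambda$. Consequently
$$\Omega:=\log^2\lambda\sum_i\mathbb E\omega_i+n\lambda^{-2}=o(d).$$

Given all frames and block positions, the inputs are independent centered Gaussians with covariance at most $I_d$. Truncation at $\log\lambda$ gives, conditionally and for every unit vector $v$,
$$\mathbb E\,\omega_i(v\cdot x_i)^2\le\log^2\lambda\;\mathbb E\omega_i+\lambda^{-2}.$$
Conditional symmetrization and contraction, followed by Jensen's inequality, yield
$$\mathbb E\sup_{|v|\le1}\sum_i\omega_i|v\cdot x_i|\le2\Omega+4\Big(\sum_i\mathbb E\,\omega_i^2|x_i|^2\Big)^{1/2}\le2\Omega+4\sqrt{d\Omega}=o(d).$$

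Sum over the $k+1$ neurons and the $L$ blocks. Outside a set of expected size $o(n)$, bounded uniformly in the labels, every planted point is fitted by its own block and receives zero from all other blocks.

**Step 4: the norm.** For one block, write $\theta_p=c_p'w/\tau+e_p$ with $c_p'\in\{1,2\}$ and $|e_p|\le CA$. Let $Y=\max_p|e_p\cdot x|$. If $|w\cdot x|>\tau Y$, all signs agree and $h(x)=0$. Otherwise $|h(x)|\le CY$. With $R=A\log\lambda$, this gives
$$|h(x)|\le CR\,\mathbf 1\{|w\cdot x|\le\tau R\}+CY\,\mathbf 1\{Y>R\}.$$

Let $x\sim\mathcal N(0,\Sigma')$ with $I_d/4\preceq\Sigma'\preceq4I_d$. The last term has $L^2$ norm at most $e^{-c\log^2\lambda}$. The slab has probability at most $C\tau R$. The slabs of two blocks intersect with probability at most $C(\tau R)^2(1-(w\cdot w')^2)^{-1/2}$. By Markov's inequality, the sum of $(1-(w\cdot w')^2)^{-1/2}$ over pairs of distinct blocks is at most $\lambda^2\log\lambda$ with high probability. On this event, the final network has squared norm $\|\cdot\|_*^2$ at most
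$$CR^2\big(\lambda\tau R+(\lambda\tau R)^2\log\lambda\big)+C\lambda^2e^{-c\log^2\lambda}\le\lambda^{-a+5\beta}.$$
It therefore belongs to $\mathcal H$. Since $F\le n$ always, we conclude that $\mathbb E_{\rm pl}F\le2\varepsilon n+o(n)$. $\square$

### A.3 Proof of Proposition 4

We prove that a network of small norm is small at almost all inputs outside $N/3$ thin slabs, and that these slabs miss a positive fraction of the sample. Choose constants with
$$1<\rho<3/\gamma,\qquad\frac1{\rho-1}<b'<b<a .$$
Let $\eta$ be the power of two in $(\lambda^{-1-b}/2,\lambda^{-1-b}]$. Let $q$ be a large even constant and $D=(8N^2)^{1/q}$.

We write $B\lesssim B'$ if $B\le C_q(D\log\lambda)^{C_1}B'$, where $C_1$ is an absolute constant. As $N\le3\lambda$, the hidden factor is below any prescribed positive power of $\lambda$ once $q$ is large enough. We use the convention $\operatorname{sgn}0=0$.

**Step 1: properties of the sample.** For unit vectors $w,w'$, define the wedge
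$$S(w,w')=\{x:(w\cdot x)(w'\cdot x)\le0\}.$$
It has probability at most $|w-w'|/2$, and on it $|w\cdot x|\le|(w-w')\cdot x|$.

Let $X_I$ be the submatrix of $X$ with rows in $I$. Let $\Lambda\ge1$ be the smallest number such that, for all $I,w,w'$,
$$\|X_I\|_{\rm op}^2\le\Lambda(|I|+d)\log\lambda,\qquad\#\{i:x_i\in S(w,w')\}\le\Lambda\big(n|w-w'|+d\log\lambda\big).\tag{2}$$

**Claim 3.** We have $\mathbb E\Lambda\le C$. With high probability, $\Lambda\le C$ and every slab $\{|e\cdot x|\le\lambda^{-1-b'}\}$ with $|e|=1$ contains fewer than $\rho d$ inputs.

*Proof.* For the first inequality in (2), it suffices to consider $|I|=j\ge d$. There are at most $(3\lambda)^j$ such sets, and $\mathbb P(\|X_I\|_{\rm op}>2\sqrt j+t)\le e^{-t^2/2}$ for each.

For the second, we use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that if a class induces at most $G$ subsets on any $2n$ points, then all its sets $S$ contain at most $2n\mathbb P(S)+t$ inputs, except with probability $4Ge^{-t/4}$. A wedge is determined by four homogeneous half-spaces, so $G\le(6\lambda)^{4d}$. Together, these bounds give $\mathbb P(\Lambda>t)\le e^{-ctd}$ for $t\ge C$.

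Now let $\eta'=\lambda^{-1-b'}$ and choose $\rho'<\rho$ with $b'(\rho'-1)>1$. Suppose that $\Lambda\le C$ and that the slab of $e$ contains $\lceil\rho d\rceil$ inputs. Let $e'$ be the point nearest to $e$ in an $\eta'$-net of the sphere of size at most $(3/\eta')^d$. By (2), all but $O(d/\log\lambda)$ of these inputs satisfy $|e'\cdot x_i|\le2\eta'\log\lambda$. The probability that some net point has $\rho'd$ such inputs is at most
$$(3/\eta')^d\,(C\lambda\eta'\log\lambda)^{\rho'd}\le\big(C\lambda^{1-b'(\rho'-1)}\log^{\rho'}\lambda\big)^d\to0.\qquad\square$$

**Step 2: a dimension-free bound on local sums of weights.** Every $f\in\mathcal F_N$ can be written as
$$f(x)=\ell\cdot x+f_{\rm ev}(x),\qquad f_{\rm ev}(x)=\int|w\cdot x|\,d\nu(w).$$
Here $\nu$ is a symmetric signed measure supported on a set $W=-W$ of at most $2N$ unit vectors. Odd and even functions are orthogonal, so $|\ell|\le\|f\|$ and $\|f_{\rm ev}\|\le\|f\|$.

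**Claim 4.** There is a linear map $\Pi:\mathbb R^d\to\mathbb R^q$, depending only on $\nu$, such that $|w-w'|\le D|\Pi w-\Pi w'|$ on $W$ and the following holds.

Let $0<\alpha\le1$. Let $(\psi_e)$ be a finite family of smooth functions on $\mathbb R^q$, with base points $w_e\in W$, such that:

- $\psi_e$ is supported within distance $C_q\alpha$ of $\Pi w_e$;
- its derivatives of order $j\le q/2+2$ are bounded by $C_q\alpha^{-j}$;
- each point of $\mathbb R^q$ lies in at most $C_q$ of the supports.

Put $m_e=\int\psi_e(\Pi w)\,d\nu$ and $V_e=\int\psi_e(\Pi w)(w-w_e)\,d\nu$. Then
$$\sum_e\big(\alpha^2m_e^2+|V_e|^2\big)\lesssim\|f\|^2/\alpha .$$

*Proof.* Let $\mu_j=\iint(w\cdot w')^j\,d\nu\,d\nu=|\int w^{\otimes j}d\nu|^2$. This is nonnegative and vanishes for odd $j$. With $t=w\cdot w'$,
$$\mathbb E|w\cdot x||w'\cdot x|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).$$
The second derivative of this function is $\frac2\pi(1-t^2)^{-1/2}$. Its even Taylor coefficients are therefore at least $c(1+j)^{-5/2}$, and
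$$\|f\|^2\ge c\sum_j(1+j)^{-5/2}\mu_j .$$

Let $\Gamma$ be a $(q+1)\times d$ standard Gaussian matrix, with first $q$ rows $\Pi$ and last row $g$. Let $\nu_\Gamma$ be the image of $\nu$ under $\Gamma$. Put $s=q/2+2$ and
$$H=\int_{\mathbb R^{q+1}}|\widehat{\nu_\Gamma}(\theta)|^2(1+|\theta|^2)^{-s}\,d\theta .$$
We have
$$\mathbb E|\widehat{\nu_\Gamma}(\theta)|^2=\iint e^{-|\theta|^2|w-w'|^2/2}\,d\nu\,d\nu=e^{-|\theta|^2}\sum_j\frac{|\theta|^{2j}}{j!}\mu_j .$$
In polar coordinates, this gives
$$\mathbb EH\le C_q\sum_j\mu_j\int_0^\infty\min(1,t^{-4})\,e^{-t^2}\frac{t^{2j}}{j!}\,dt\le C_q\sum_j(1+j)^{-5/2}\mu_j\le C_q\|f\|^2 .$$

For a unit vector $v$, we have $\mathbb P(|\Pi v|<1/D)\le D^{-q}$. There are at most $2N^2$ pairs in $W$, so the distortion bound fails with probability at most $1/4$. By Markov's inequality, we can fix $\Pi$ that satisfies both this bound and $\mathbb E_gH\le C_q\|f\|^2$.

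Let $E$ be the event that $|g\cdot(w-w')|\le C\sqrt{\log\lambda}\,|w-w'|$ for all $w,w'\in W$, with $C$ chosen so that $\mathbb P(E)\ge0.99$. On $E$, whenever $w\in W$ and $\psi_e(\Pi w)\ne0$, we have $|g\cdot(w-w_e)|\le R\alpha$ with $R=C_qD\sqrt{\log\lambda}$. Fix a smooth $\zeta$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Define
$$\Psi_e(y,t)=\psi_e(y)\,\zeta\Big(\frac{t-g\cdot w_e}{R\alpha}\Big)\,(t-g\cdot w_e).$$
On $E$ we have $\int\Psi_e\,d\nu_\Gamma=g\cdot V_e$.

The derivatives of $\Psi_e$ of order at most $s$ are bounded by $C_qR\alpha^{1-s}$, and its support has volume at most $C_qR\alpha^{q+1}$. Since $s$ is an integer and the supports have bounded overlap, the Sobolev norm of order $s$ satisfies
$$\Big\|\sum_ec_e\Psi_e\Big\|_{H^s}^2\le C_qR^3\alpha^{q+3-2s}\sum_ec_e^2=\frac{C_qR^3}{\alpha}\sum_ec_e^2$$
for all real $c_e$. By duality between $H^s$ and $H^{-s}$, on $E$,
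$$\sum_e(g\cdot V_e)^2\le C_qR^3H/\alpha .$$
Replacing the last factor of $\Psi_e$ by $\alpha$ gives the same bound for $\sum_e\alpha^2m_e^2$. Take expectations over $g$ on $E$. By the Cauchy–Schwarz inequality, $\mathbb E[(g\cdot V)^2\mathbf 1_E]\ge(1-\sqrt{0.03})|V|^2$, which proves the claim. $\square$

**Step 3: expansion into wedges.** Fix a smooth $\chi\ge0$ supported in $[-1,1]^q$ whose integer translates sum to one. For dyadic $\alpha\le1$ and $p\in\mathbb Z^q$, put $\chi_{\alpha,p}(y)=\chi(y/\alpha-p)$. Keep the indices $p$ for which $\chi_{\alpha,p}(\Pi w)\ne0$ for some $w\in W$, and fix one such point $w_{\alpha,p}$. Define
$$f_\alpha(x)=\sum_p\operatorname{sgn}(w_{\alpha,p}\cdot x)\int\chi_{\alpha,p}(\Pi w)\,(w\cdot x)\,d\nu(w).$$
Since $\Pi$ is injective on $W$, we have $f_\alpha=f_{\rm ev}$ for all small enough $\alpha$.

Let $\Delta_1=f_1$, and let $\Delta_\alpha=f_\alpha-f_{2\alpha}$ for $\alpha<1$. For $\alpha<1$, consider the pairs $e=(p,p')$ for which $\psi_e=\chi_{\alpha,p}\chi_{2\alpha,p'}$ is nonzero somewhere on $\Pi W$. There are at most $C_qN$ of them. With $w_e=w_{\alpha,p}$ and $w_e'=w_{2\alpha,p'}$, we have $|w_e-w_e'|\lesssim\alpha$ and
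$$\Delta_\alpha=\sum_e\phi_e,\qquad\phi_e(x)=\big(\operatorname{sgn}(w_e\cdot x)-\operatorname{sgn}(w_e'\cdot x)\big)\,(m_ew_e+V_e)\cdot x .$$
The same representation holds for $\alpha=1$, with $\psi_e=\chi_{1,p}/2$ and $w_e'=-w_e$. Put $U_e=m_e(w_e-w_e')$. By Claim 4, at each scale,
$$|\phi_e(x)|\le2\,\mathbf 1_{S(w_e,w_e')}(x)\big(|U_e\cdot x|+|V_e\cdot x|\big),\qquad\sum_e\big(|U_e|^2+|V_e|^2\big)\lesssim\frac{\|f\|^2}\alpha.\tag{3}$$
None of these choices depends on the sample.

**Step 4: the coarse part.** From now on, suprema are over $f\in\mathcal F_N$ with $\|f\|^2\le\lambda^{-a}$. For such $f$,
$$d\sqrt{N/\eta}\,\|f\|\le Cn\lambda^{-(a-b)/2}.\tag{4}$$

A wedge depends only on the angle of a two-dimensional projection of $x$. Conditionally on a wedge, $v\cdot x$ therefore has second moment at most $2|v|^2$. By (3) and the Cauchy–Schwarz inequality, $\mathbb E_x|\Delta_\alpha|\lesssim\sqrt{N\alpha}\,\|f\|$. Summing over $\alpha<\eta$ and using $N\eta\le1$ gives
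$$\mathbb E_x|f_\eta|\lesssim\|f\| .\tag{5}$$

Given $X$, each vector $(\phi_e(x_i))_{i\le n}$ lies in one of at most $(3\lambda)^{4d}$ subspaces of dimension at most $d$, one for each pair of sign patterns. Let $\epsilon\in\{\pm1\}^n$ be uniformly random, and let $\Xi$ be the largest norm of its projection onto one of these subspaces. Concentration for convex Lipschitz functions and a union bound give $\mathbb E_\epsilon\Xi\le C\sqrt{d\log\lambda}$.

By (2) and (3), at every scale $\alpha\ge\eta$,
$$\sum_e\sum_i\phi_e(x_i)^2\lesssim\Lambda^2(n\alpha+d)\frac{\|f\|^2}{\alpha}\le\frac{2\Lambda^2d}{\eta}\|f\|^2 .$$
It follows that
$$\Big|\sum_i\epsilon_i\Delta_\alpha(x_i)\Big|\le\Xi\sum_e\Big(\sum_i\phi_e(x_i)^2\Big)^{1/2}\lesssim\Xi\Lambda\sqrt{Nd/\eta}\,\|f\| .$$
The function $f_\eta$ is the sum of $O(\log\lambda)$ such scales. Symmetrization and contraction, together with (4), (5) and $\mathbb E\Lambda\le C$, give
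$$\mathbb E\sup_f\sum_i|f_\eta(x_i)|\le n\sup_f\mathbb E_x|f_\eta|+4\,\mathbb E\sup_f\Big|\sum_i\epsilon_if_\eta(x_i)\Big|\lesssim n\lambda^{-(a-b)/2}.\tag{6}$$
The linear part obeys the same bound, because $\sum_i|\ell\cdot x_i|\le\sqrt n\,\|X\|_{\rm op}\|f\|$.

**Step 5: the fine part.** We work on the event of Claim 3. By definition,
$$(f_{\rm ev}-f_\eta)(x)=\sum_{w\in W}\sum_p\nu(\{w\})\,\chi_{\eta,p}(\Pi w)\big(\operatorname{sgn}(w\cdot x)-\operatorname{sgn}(w_{\eta,p}\cdot x)\big)(w\cdot x).\tag{7}$$
Let $r_0=2\sqrt q\,\eta$, and let $B_w$ be the closed ball of radius $r_0$ around $\Pi w$. In every nonzero term of (7), $\Pi w_{\eta,p}\in B_w$. Call $w$ *crowded* if $B_w$ contains at least three points of $\Pi W$.

Suppose first that $w$ is not crowded. Its contribution to (7) vanishes unless $B_w$ contains exactly one further point $\Pi w^\circ$. In that case, its contribution is at most
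$$2\,\mathbf 1_{S(w,w^\circ)}(x)\,|V_w\cdot x|,\qquad V_w=\nu(\{w\})(w-w^\circ).$$
Take a smooth bump that equals one at $\Pi w$ and is supported within distance $r_0/2$ of it, with base point $w^\circ$. The vector that Claim 4 associates with this bump is exactly $V_w$. No three of these supports meet, since otherwise their centers would be crowded. Hence $\sum_w|V_w|^2\lesssim\|f\|^2/\eta$.

By (2), the set $I$ of indices in $S(w,w^\circ)$ satisfies $|I|\lesssim d$ and $\|X_I\|_{\rm op}^2\lesssim d$. The absolute contributions of all uncrowded points, summed over the sample, are therefore
$$\lesssim d\sum_w|V_w|\lesssim d\sqrt{N/\eta}\,\|f\|\lesssim n\lambda^{-(a-b)/2}.\tag{8}$$

Now consider the crowded points, which form a symmetric set. The balls $B_w$ and $B_{-w}$ are disjoint, because $|\Pi w|\ge1/D>r_0$. Choose a maximal symmetric set of crowded points whose balls are pairwise disjoint, and call its elements *centers*. Each of these balls contains at least three of the at most $2N$ points of $\Pi W$. There are thus at most $N/3$ antipodal pairs of centers. By maximality, each crowded $w$ has a center $e(w)$ with $|w-e(w)|\le2Dr_0$.

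A crowded $w$ contributes to (7) at $x_i$ only if $x_i\in S(w,w_{\eta,p})$ for some $p$ with $\chi_{\eta,p}(\Pi w)\ne0$. There are at most $C_qN$ such wedges in total. On each of them,
$$|e(w)\cdot x|\le|(e(w)-w)\cdot x|+|(w-w_{\eta,p})\cdot x| .$$
By (2), the sum of $(e(w)\cdot x_i)^2$ over the inputs in the wedge is $\lesssim d\eta^2$. The number of these inputs outside the slab $\{|e(w)\cdot x|\le\lambda^{-1-b'}\}$ is therefore $\lesssim d\lambda^{-2(b-b')}$. Summed over all the wedges, this is $o(n)$ when $q$ is large.

There are at most $N/3$ distinct slabs, and by Claim 3 each holds fewer than $\rho d$ inputs. The crowded points thus contribute to (7) at no more than $(\gamma\rho/3+o(1))n$ inputs.

Finally, take $q$ large. By (6), Markov's inequality and (8), with high probability the sum of $|f(x_i)|$ over the remaining inputs is at most $n\lambda^{-(a-b)/4}$, simultaneously for all $f$. All but $o(n)$ of these inputs therefore satisfy $|f(x_i)|\le\lambda^{-(a-b)/8}$. Since $\gamma\rho/3<1$, they make up a positive fraction of the sample. $\square$
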